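# PAC-Bayesian Meta-Learning One Prior at a Time: A Short Proof and a Correction of the PACOH Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning uses related tasks to choose a prior for future ones. The PAC-optimal hyper-posterior (PACOH) of Rothfuss, Josifoski, Fortuin and Krause (2023) makes this choice by minimizing a generalization bound whose published proof takes several pages. We give a proof in a few lines, with no joint hypothesis space, KL chain rule or union bound. The theorem cannot be proved exactly as printed, because it is false: its cumulant-generating functions average over the prior too early, and its confidence term can be too small. We give a counterexample for each defect and prove the corrected theorem for arbitrary base learners, unbounded losses and all positive temperatures, with an optimal confidence coefficient. All data-dependent terms, and hence the PACOH, are unchanged. For bounded losses, we obtain the published corollary exactly as stated.

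**Keywords:** Meta-Learning, PAC-Bayes, Learning Theory, Exponential Inequalities

## 1. Introduction

A learner with few examples depends heavily on its prior. *Meta-learning* estimates this prior from related tasks (Baxter, 2000). When the tasks are also few, the estimated prior may overfit them, so we would like a guarantee for its performance on a new task.

The main theorem of Rothfuss et al. (2023, Section 4.2) offers such a guarantee. It covers any base learner, allows unbounded losses, and leads to a meta-learning objective with a closed-form minimizer. Its proof bounds the within-task gap and the between-task gap separately, each time for all hyper-posteriors. This leaves two dependent random terms, and much of the work goes into controlling them together.

We proceed in the opposite order. We *fix one prior*, combine the two gaps while the tasks are still independent, and bring in the hyper-posterior only in the last line. The whole proof is in Appendix A.2.

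This order also exposes two errors in the published statement, so our result is a corrected theorem (Theorem 2). First, the powers in the cumulant-generating functions (CGFs) must be taken before averaging over the prior. Second, the confidence coefficient $1/\sqrt n$ must become $1/\lambda+1/(n\beta)$, which is smaller for some parameters and slightly larger for others. Propositions 6 and 7 show that neither correction can be omitted. Finally, the same short proof yields the published bounded-loss corollary with no correction at all (Corollary 4).

## 2. Related work

We first review earlier proofs of meta-learning bounds, then the origins of our tools, and finally the proof that we replace.

### 2.1 PAC-Bayesian meta-learning

The setting is due to Pentina and Lampert (2014) and Amit and Meir (2018). They treat the two levels separately and join the results with a union bound, as do Zakerinia et al. (2024) in a more general model. The bound studied here goes back to Rothfuss et al. (2021).

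The closest alternative derivation is that of Rezazadeh (2022), which allows general convex comparisons between errors. It applies Markov's inequality only once. However, it still changes measure from the hyper-posterior at both levels, and it leaves a product of fractional powers of two exponential moments to be bounded.

Riou et al. (2023) treat the KL-regularized empirical error of a task as the loss of a prior. We share this viewpoint, which they use for expected excess risk under bounded losses. Single-step derivations are also known for information-theoretic bounds (Chen et al., 2021; Hellström and Durisi, 2022).

### 2.2 Exponential inequalities

Our tools are standard. The convexity step that combines two dependent exponential-moment bounds is the transitivity rule for exponential stochastic inequalities (Mhammedi et al., 2019, Proposition 10; Grünwald et al., 2023, Proposition 7). The annealed risk that we use for bounded losses is familiar from Zhang (2006) and Catoni (2007). Our contribution is their arrangement in the two-level setting, together with the counterexamples.

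### 2.3 Relation to Rothfuss et al. (2023)

The proof in their Appendix A.1 builds a joint prior and posterior on $\mathcal M(\mathcal H)\times\mathcal H^n$ and decomposes their KL divergence. It introduces an expected multi-task error and checks integrability at both levels. It then rescales two random log-partition functions by $\sqrt n$ and separates them using fractional powers and a bound that is uniform over tasks. None of these steps appears in our proof.

Two manipulations in their Step 3 are invalid. An expectation over the prior of a product of *conditionally* independent factors is replaced by a product of expectations. Also, the term $\Upsilon^{\mathrm{II}}$ is moved outside the expectation over the datasets, although it depends on them through the posteriors. Our two counterexamples correspond to these two steps. We know of no earlier report of either counterexample.

## 3. Background: PAC-Bayesian Framework

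### 3.1 Preliminaries and notation

Let $\mathcal H$ be a hypothesis space, $\mathcal Z$ a data domain, and $l:\mathcal H\times\mathcal Z\to\mathbb R$ a loss. We write $\mathcal M(\cdot)$ for the set of probability measures on a space and assume that all maps are measurable. For $\mathcal D\in\mathcal M(\mathcal Z)$ and $S=(z_1,\dots,z_m)$, let

$$
\mathcal L(h,\mathcal D)=\mathbb E_{z\sim\mathcal D}\,l(h,z),\qquad \hat{\mathcal L}(h,S)=\frac1m\sum_{j=1}^m l(h,z_j).
$$

For $Q\in\mathcal M(\mathcal H)$, the errors $\mathcal L(Q,\mathcal D)$ and $\hat{\mathcal L}(Q,S)$ are the averages of these over $h\sim Q$.

### 3.2 Exponential moments

The main proof needs one classical lemma. Its one-line proof is in Appendix A.1.

**Lemma 1 (Change of measure; Csiszár, 1975; Donsker and Varadhan, 1975).** *Let $\rho,\pi$ be probability measures with $D_{KL}(\rho\|\pi)<\infty$. Let $g$ take values in $[-\infty,\infty)$, and suppose $\mathbb E_\rho\, g$ exists, possibly infinite. Then*

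$$
\exp\big(\mathbb E_\rho\, g-D_{KL}(\rho\|\pi)\big)\le \mathbb E_\pi\, e^{g}.
$$

For bounded losses we also use Hoeffding's lemma (Hoeffding, 1963): if $X\in[a,b]$ and $t\in\mathbb R$, then $\mathbb E\,e^{t(\mathbb EX-X)}\le e^{t^2(b-a)^2/8}$.

## 4. PAC-Bayesian Bounds for Meta-Learning

We describe the setting, recall the published claim, and then state our theorem and its corollaries. All proofs are in Appendix A.

### 4.1 Meta-learning

A task $(\mathcal D,S)$ is generated by drawing $\mathcal D$ from an environment $\mathcal T$ and then $S\sim\mathcal D^m$. The training tasks $(\mathcal D_i,S_i)$, $i=1,\dots,n$, are independent copies. A *base learner* maps a dataset $S$ and a prior $P\in\mathcal M(\mathcal H)$ to a posterior $Q(S,P)$. We abbreviate

$$
Q_i=Q(S_i,P),\qquad \mu(P)=\mathbb E_{(\mathcal D,S)}\,\mathcal L(Q(S,P),\mathcal D).
$$

The *hyper-prior* $\mathcal P$ is a fixed distribution over priors. A *hyper-posterior* $\mathcal Q$ is a distribution over priors that may depend on the data. Its *transfer error* is $\mathcal L(\mathcal Q,\mathcal T)=\mathbb E_{P\sim\mathcal Q}\,\mu(P)$.

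For $\lambda,\beta>0$, put

$$
\kappa=\frac1\lambda+\frac1{n\beta}.
$$

The data-dependent part of the bound is the empirical multi-task error plus the KL terms of both levels:

$$
J_{\lambda,\beta}(\mathcal Q)=\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\,\hat{\mathcal L}(Q_i,S_i)+\kappa\,D_{KL}(\mathcal Q\|\mathcal P)+\frac1{n\beta}\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\,D_{KL}(Q_i\|P).
$$

As in the original proof, we take the single-task errors and $\mu(P)$ to be finite. "All $\mathcal Q$" means all hyper-posteriors whose transfer error is finite and whose bound is defined. KL divergences and CGFs may equal $+\infty$, in which case the bound is trivial.

### 4.2 The published bound

The deviations at the two levels are

$$
V^{\mathrm I}=\mathcal L(h,\mathcal D)-l(h,z),\qquad V^{\mathrm{II}}=\mu(P)-\mathcal L(Q(S,P),\mathcal D).
$$

Their exponential moments over one data point and one task are

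$$
M^{\mathrm I}(h,\mathcal D)=\mathbb E_{z\sim\mathcal D}\,e^{\frac\beta mV^{\mathrm I}},\qquad M^{\mathrm{II}}(P)=\mathbb E_{(\mathcal D,S)}\,e^{\frac\lambda nV^{\mathrm{II}}}.
$$

For $\lambda\ge\sqrt n$ and $\beta\ge\sqrt m$, Rothfuss et al. (2023) claim that with probability at least $1-\delta$, all $\mathcal Q$ satisfy

$$
\mathcal L(\mathcal Q,\mathcal T)\le J_{\lambda,\beta}(\mathcal Q)+\Psi^{\mathrm I}_{\rm pub}+\Psi^{\mathrm{II}}_{\rm pub}+\frac1{\sqrt n}\log\frac1\delta, \tag{1}
$$

where

$$
\Psi^{\mathrm I}_{\rm pub}=\sup_{\mathcal D\in\operatorname{supp}\mathcal T}\frac m\beta\log\mathbb E_{P\sim\mathcal P}\mathbb E_{h\sim P}\,M^{\mathrm I}(h,\mathcal D),\qquad
\Psi^{\mathrm{II}}_{\rm pub}=\frac n\lambda\log\mathbb E_{P\sim\mathcal P}\,M^{\mathrm{II}}(P). \tag{2}
$$

These are the definitions used in their proofs. Their theorem statement prints the prefactor $m/\beta$ as $\beta/m$ and centers $V^{\mathrm{II}}$ at $\mathbb E_{P\sim\mathcal P}\,\mu(P)$. Section 5 refutes (1) under either reading.

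### 4.3 The corrected bound

The correct CGFs keep the powers $m$ and $n$ inside the expectations:

$$
\begin{aligned}
\Psi^{\mathrm I}(\beta)&=\frac1{n\beta}\log\mathbb E_{P\sim\mathcal P}\Big[\big(\mathbb E_{\mathcal D\sim\mathcal T}\,\mathbb E_{h\sim P}\big[M^{\mathrm I}(h,\mathcal D)^m\big]\big)^n\Big],\\
\Psi^{\mathrm{II}}(\lambda)&=\frac1\lambda\log\mathbb E_{P\sim\mathcal P}\big[M^{\mathrm{II}}(P)^n\big].
\end{aligned} \tag{3}
$$

These are the exponential moments that the original proof's two changes of measure produce before the invalid factorization. They equal (2) when $M^{\mathrm I}$ and $M^{\mathrm{II}}$ are constant. Uniform upper bounds on $M^{\mathrm I}$ and $M^{\mathrm{II}}$ give the same estimates for (2) and (3).

**Theorem 2.** *Fix a base learner, a hyper-prior $\mathcal P$, any $\lambda,\beta>0$, and $\delta\in(0,1]$. With probability at least $1-\delta$ over the training tasks, all $\mathcal Q$ satisfy*

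$$
\mathcal L(\mathcal Q,\mathcal T)\le J_{\lambda,\beta}(\mathcal Q)+\Psi^{\mathrm I}(\beta)+\Psi^{\mathrm{II}}(\lambda)+\kappa\log\frac1\delta. \tag{4}
$$

For the common choice $\lambda=n$, $\beta=m$, the confidence coefficient is at most $2/n$. This is no larger than the published $1/\sqrt n$ once $n\ge4$. The published coefficient is in fact available over the whole published range of parameters, at the price of a small change in the arguments of the CGFs.

**Corollary 3 (Published confidence term).** *Let $\lambda\ge\sqrt n$, $\beta\ge\sqrt m$, and $r=\max\{1,\kappa\sqrt n\}$. Then $r\le1+1/\sqrt{nm}$, and with probability at least $1-\delta$, all $\mathcal Q$ satisfy*

$$
\mathcal L(\mathcal Q,\mathcal T)\le J_{\lambda,\beta}(\mathcal Q)+\Psi^{\mathrm I}(r\beta)+\Psi^{\mathrm{II}}(r\lambda)+\frac1{\sqrt n}\log\frac1\delta.
$$

For bounded losses, the published guarantee holds as stated and follows from a stronger one.

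**Corollary 4 (Bounded loss).** *Let the loss take values in $[a,b]$ and fix $t>0$. With probability at least $1-\delta$, all $\mathcal Q$ satisfy*

$$
\mathcal L(\mathcal Q,\mathcal T)\le J_{nt,\,mt}(\mathcal Q)+\frac{t(b-a)^2}8+\frac{m+1}{nmt}\log\frac1\delta. \tag{5}
$$

*For $\lambda\ge\sqrt n$ and $\beta\ge\sqrt m$, the choice $t=\lambda/n+\beta/m$ implies the published bound*

$$
\mathcal L(\mathcal Q,\mathcal T)\le J_{\lambda,\beta}(\mathcal Q)+\Big(\frac\lambda{8n}+\frac\beta{8m}\Big)(b-a)^2+\frac1{\sqrt n}\log\frac1\delta. \tag{6}
$$

For sub-gamma losses, the published CGF bounds remain valid if the tail condition holds for each hypothesis and each prior.

**Corollary 5 (Sub-gamma loss).** *Suppose that for every $h$, every $\mathcal D\in\operatorname{supp}\mathcal T$, and every $P\in\operatorname{supp}\mathcal P$,*

$$
\log\mathbb E_{z\sim\mathcal D}\,e^{\nu V^{\mathrm I}}\le\frac{\nu^2s_{\mathrm I}^2}{2(1-c_{\mathrm I}\nu)},\qquad
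\log\mathbb E_{(\mathcal D,S)}\,e^{\nu V^{\mathrm{II}}}\le\frac{\nu^2s_{\mathrm{II}}^2}{2(1-c_{\mathrm{II}}\nu)},
$$

*for $0<\nu<1/c_{\mathrm I}$ and $0<\nu<1/c_{\mathrm{II}}$, respectively. If $\beta<m/c_{\mathrm I}$ and $\lambda<n/c_{\mathrm{II}}$, then*

$$
\Psi^{\mathrm I}(\beta)+\Psi^{\mathrm{II}}(\lambda)\le\frac{\beta s_{\mathrm I}^2}{2m(1-c_{\mathrm I}\beta/m)}+\frac{\lambda s_{\mathrm{II}}^2}{2n(1-c_{\mathrm{II}}\lambda/n)}. \tag{7}
$$

### 4.4 The PAC-optimal hyper-posterior

The right-hand sides of (1) and (4) depend on $\mathcal Q$ only through the same function $J_{\lambda,\beta}$. For the Gibbs base learner, the PACOH is by construction the minimizer of this function. It therefore also minimizes (4), and the algorithms derived from it need no change.

## 5. Case Study: Two Counterexamples

Both examples use $\mathcal H=\mathcal Z=\{0,1\}$, a nonnegative loss, and a single data distribution. Each isolates one defect. In the first, $\kappa\le1/\sqrt n$, so only the CGFs are at fault.

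**Proposition 6 (Prior-averaged CGFs do not suffice).** *Let $n,m\ge4$, $\lambda=n$, $\beta=m$, and $\delta=1/4$. There is a meta-learning problem for which (1) fails with probability at least $1/2$. The same problem refutes the published sub-gamma corollary, which assumes the tail conditions only on average over $P\sim\mathcal P$ and $h\sim P$.*

The example contains a rare prior with a large true error and, usually, zero empirical error. The averages in (2) barely register this prior, and the KL penalty is too small to make up the difference.

In the second example, (2) and (3) coincide, so only the confidence term is at fault.

**Proposition 7 (The coefficient $\kappa$ is optimal).** *Let $n,m\ge1$, $\lambda,\beta>0$, and $\theta<\kappa$. There are a meta-learning problem and a $\delta\in(0,1)$ such that (2) equals (3), and (4) with $\theta\log(1/\delta)$ in place of $\kappa\log(1/\delta)$ fails with probability greater than $\delta$.*

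Thus $1/\sqrt n$ is a valid confidence coefficient in (4) for all problems if and only if $\kappa\le1/\sqrt n$. In particular, it is invalid at $\lambda=\sqrt n$. Neither example contradicts Corollary 4, because in both the Hoeffding term far exceeds the published CGFs.

## 6. Summary and Critical Discussion

Fixing the prior reduces the meta-learning bound to an exponential moment of i.i.d. variables. One application of Markov's inequality and one change of measure over priors then cover all hyper-posteriors.

We have not proved the general theorem or its sub-gamma corollary in their printed form, since both are false. The correction to the confidence term is mild, but the correction to the CGFs can be substantial. If the tails of the loss vary strongly across hypotheses, (3) can be much larger than (2). The linear-regression bounds of Rothfuss et al. (2023, Section 6.2) rely on prior-averaged CGFs and would have to be recomputed, which we have not done. Their bounded-loss guarantee and their meta-learning objective stand as published.

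## Appendix A. Proofs and Derivations

### A.1 Proof of Lemma 1

Let $f=d\rho/d\pi$. By Jensen's inequality, $\exp\mathbb E_\rho[g-\log f]\le\mathbb E_\rho[e^g/f]\le\mathbb E_\pi\,e^g$. ∎

### A.2 Proof of Theorem 2

We may assume that both CGFs are finite. Here $\mathbb E$ without a subscript is over the training tasks. Expectations are exchanged only for nonnegative integrands.

**Step 1 (One prior, one task).** Fix $P$ and set

$$
A_i=\mu(P)-\mathcal L(Q_i,\mathcal D_i),\qquad
B_i=\mathcal L(Q_i,\mathcal D_i)-\hat{\mathcal L}(Q_i,S_i)-\tfrac1\beta D_{KL}(Q_i\|P).
$$

By definition, $\mathbb E\,e^{\frac\lambda nA_i}=M^{\mathrm{II}}(P)$. Next apply Lemma 1 with $(\rho,\pi)=(Q_i,P)$, noting that $e^{\beta B_i}=0$ if the divergence is infinite. Since the $m$ points of $S_i$ are i.i.d. given $\mathcal D_i$,

$$
\mathbb E\,e^{\beta B_i}\le\mathbb E\,\mathbb E_{h\sim P}\,e^{\beta(\mathcal L(h,\mathcal D_i)-\hat{\mathcal L}(h,S_i))}=\mathbb E_{\mathcal D\sim\mathcal T}\,\mathbb E_{h\sim P}\big[M^{\mathrm I}(h,\mathcal D)^m\big].
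$$

**Step 2 (All tasks).** Let $A=\frac1n\sum_iA_i-\Psi^{\mathrm{II}}(\lambda)$ and $B=\frac1n\sum_iB_i-\Psi^{\mathrm I}(\beta)$. For fixed $P$, the pairs $(A_i,B_i)$ are i.i.d., so the moments in Step 1 multiply over $i$. Averaging over $P$ afterwards and using (3) gives

$$
\mathbb E\,\mathbb E_{P\sim\mathcal P}\,e^{\lambda A}=1,\qquad \mathbb E\,\mathbb E_{P\sim\mathcal P}\,e^{n\beta B}\le1.
$$

The weights $\frac1{\kappa\lambda}$ and $\frac1{\kappa n\beta}$ sum to one. By convexity of the exponential,

$$
\mathbb E\,\mathbb E_{P\sim\mathcal P}\,e^{(A+B)/\kappa}\le\mathbb E\,\mathbb E_{P\sim\mathcal P}\Big[\frac{e^{\lambda A}}{\kappa\lambda}+\frac{e^{n\beta B}}{\kappa n\beta}\Big]\le1.
$$

**Step 3 (All hyper-posteriors).** By Markov's inequality, $\mathbb E_{P\sim\mathcal P}\,e^{(A+B)/\kappa}\le1/\delta$ with probability at least $1-\delta$. This event does not involve $\mathcal Q$. On it, for every $\mathcal Q$ with $J_{\lambda,\beta}(\mathcal Q)<\infty$, Lemma 1 with $(\rho,\pi)=(\mathcal Q,\mathcal P)$ gives

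$$
\mathbb E_{P\sim\mathcal Q}[A+B]\le\kappa\,D_{KL}(\mathcal Q\|\mathcal P)+\kappa\log\frac1\delta.
$$

The terms $\mathcal L(Q_i,\mathcal D_i)$ cancel in $A+B$, so this is (4). ∎

### A.3 Proof of Corollary 3

We have $\kappa\sqrt n=\sqrt n/\lambda+1/(\sqrt n\,\beta)\le1+1/\sqrt{nm}$. Apply Theorem 2 with $(r\lambda,r\beta)$. The confidence coefficient becomes $\kappa/r\le1/\sqrt n$. Moreover, $J_{r\lambda,r\beta}\le J_{\lambda,\beta}$ because $r\ge1$ and KL divergences are nonnegative. ∎

### A.4 Proof of Corollary 4

In Appendix A.2, the error $\mathcal L(Q_i,\mathcal D_i)$ is only added and subtracted. The proof therefore remains valid, line by line, for any bounded function $R(h,\mathcal D)$ in its place. That is, keep $\mu(P)$ unchanged, and elsewhere in $V^{\mathrm I},V^{\mathrm{II}},A_i,B_i$ replace $\mathcal L(h,\mathcal D)$ by $R(h,\mathcal D)$ and $\mathcal L(Q,\mathcal D)$ by $\mathbb E_{h\sim Q}R(h,\mathcal D)$.

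Use the parameters $(nt,mt)$ and the annealed risk

$$
R(h,\mathcal D)=-\frac1t\log\mathbb E_{z\sim\mathcal D}\,e^{-t\,l(h,z)}\in[a,b].
$$

Then $M^{\mathrm I}\equiv1$, so the first CGF vanishes. For the second, Jensen's inequality gives

$$
\begin{aligned}
M^{\mathrm{II}}(P)&\le\mathbb E_{(\mathcal D,S)}\,\mathbb E_{h\sim Q(S,P)}\,e^{t(\mu(P)-R(h,\mathcal D))}\\
&=\mathbb E_{(\mathcal D,S)}\,\mathbb E_{h\sim Q(S,P)}\,\mathbb E_{z\sim\mathcal D}\,e^{t(\mu(P)-l(h,z))}\le e^{t^2(b-a)^2/8}.
\end{aligned}
$$

The last step is Hoeffding's lemma, since $l(h,z)$ has mean $\mu(P)$ under this sampling. The second CGF is thus at most $t(b-a)^2/8$. The confidence coefficient is $\frac1{nt}+\frac1{nmt}=\frac{m+1}{nmt}$, which proves (5).

Now let $\lambda\ge\sqrt n$, $\beta\ge\sqrt m$, and $t=\lambda/n+\beta/m$. Then $mt\ge\beta$ and

$$
\frac{m+1}{nmt}=\frac{m+1}{m\lambda+n\beta}\le\frac1{\min\{\lambda,n\beta\}}\le\min\Big\{\kappa,\frac1{\sqrt n}\Big\}.
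$$

Each term on the right of (5) is therefore at most its counterpart in (6). ∎

### A.5 Proof of Corollary 5

By (3), $\Psi^{\mathrm I}(\beta)\le\frac m\beta\log\sup M^{\mathrm I}$ and $\Psi^{\mathrm{II}}(\lambda)\le\frac n\lambda\log\sup M^{\mathrm{II}}$, with suprema over the $h,\mathcal D,P$ in the statement. Apply the two assumptions with $\nu=\beta/m$ and $\nu=\lambda/n$, respectively. ∎

### A.6 Proof of Proposition 6

**Construction.** Let $K$ be large, $q=1/(2nm)$, and $\varepsilon=e^{-3K}$. Every task has $\mathcal D=\mathrm{Bernoulli}(q)$, and the loss is $l(h,z)=Khz/q$. Let $P_0$ and $P_1$ be the point masses at $h=0$ and $h=1$. The hyper-prior gives mass $\varepsilon$ to $P_1$ and mass $1-\varepsilon$ to $P_0$. The base learner returns its prior, which for these priors is also the Gibbs posterior.

**The published CGFs are small.** We have $V^{\mathrm I}=Kh(1-z/q)\le Kh$, so $\Psi^{\mathrm I}_{\rm pub}\le\log(1+\varepsilon e^K)\le1$. Both readings of its prefactor equal one. Also $V^{\mathrm{II}}=0$, and under the alternative centering $V^{\mathrm{II}}\le\varepsilon K\le1$. In either case, $\Psi^{\mathrm I}_{\rm pub}+\Psi^{\mathrm{II}}_{\rm pub}\le2$.

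**The bound fails.** With probability at least $1-nmq=1/2$, all observations are zero. Let $\mathcal Q$ be the point mass at $P_1$, so that $\mathcal L(\mathcal Q,\mathcal T)=K$ and $D_{KL}(\mathcal Q\|\mathcal P)=3K$. Since $\kappa\le5/16$, on this event

$$
J_{n,m}(\mathcal Q)=3\kappa K\le\tfrac{15}{16}K.
$$

Inequality (1) would give $K\le\frac{15}{16}K+2+\log2$, which is false for $K\ge48$.

**The averaged sub-gamma conditions hold.** Draw $P\sim\mathcal P$, $h\sim P$ and $z\sim\mathcal D$. Then $V^{\mathrm I}$ has mean zero, is at most $K$, and has second moment at most $\varepsilon K^2/q$. We use Taylor's bound $e^x\le1+x+\frac{x^2}2e^{\max\{x,0\}}$. For large $K$ and all $0<\nu<2$, it gives

$$
\mathbb E\,e^{\nu V^{\mathrm I}}\le1+\frac{\nu^2}2\cdot\frac{K^2e^{-K}}q\le e^{\nu^2/2}.
$$

Hence $V^{\mathrm I}$ and $V^{\mathrm{II}}=0$ both satisfy the averaged condition with $s=1$ and $c=1/2$, and the requirements $\beta<2m$, $\lambda<2n$ hold. The published corollary replaces the CGFs in (1) by the right-hand side of (7). This equals $2$, giving the same contradiction. ∎

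### A.7 Proof of Proposition 7

**Construction.** Let $K$ be large and put

$$
q=e^{-K},\qquad u=\frac{mK}\beta,\qquad v=\frac{nmK}\lambda,
$$

so that $u+v=\kappa\,nmK$. Every task has $\mathcal D=\mathrm{Bernoulli}(q)$, and the loss is $l(h,z)=u(1-z)+v(1-h)$. The hyper-prior is the point mass at the uniform prior on $\{0,1\}$. The base learner returns the point mass at $\hat h=z_1z_2\cdots z_m$, whose divergence from this prior is $\log2$.

**The CGFs stay bounded.** We have $V^{\mathrm I}=u(z-q)$ and $V^{\mathrm{II}}=v(\hat h-q^m)$. Hence

$$
M^{\mathrm I}\le\mathbb E\,e^{Kz}\le2,\qquad M^{\mathrm{II}}\le\mathbb E\,e^{mK\hat h}\le2.
$$

There is only one prior and one data distribution, and $V^{\mathrm I}$ does not depend on $h$. Therefore (2) equals (3), and the two centerings agree. Under either reading of the prefactor, both CGFs are bounded independently of $K$.

**The bound fails.** Take $\delta=\frac12e^{-nmK}$ and $\mathcal Q=\mathcal P$. With probability $q^{nm}=2\delta$, all observations equal one. On this event the empirical errors vanish, so $J_{\lambda,\beta}(\mathcal Q)=(\log2)/\beta$. The right-hand side of the modified bound is then $\theta\,nmK+O(1)$ as $K\to\infty$. Its left-hand side is

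$$
\mathcal L(\mathcal Q,\mathcal T)=u(1-q)+v(1-q^m)\ge\kappa\,nmK\,(1-e^{-K}).
$$

Since $\theta<\kappa$, the bound fails on this event for all sufficiently large $K$. ∎
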